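# The Rayleigh Length as the Asymptotic Threshold for Local Recovery of Positive Sources by Non-convex $L_1$ Based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** $L_1$ minimization recovers up to $f_c$ positive point sources from the frequencies $|l|\le f_c$, however close the sources are. We ask whether non-convex $L_1$ based penalties keep this property, and show that they do not. We treat $L_{1-2}$, capped $L_1$, and all separable penalties with a nonlinear, nondecreasing, concave profile of finite slope at zero. For each of them, the separation needed for all such signals to be local minimizers, on all grids, is asymptotically one Rayleigh length $1/f_c$. At separation at least $1/(f_c+1)$, the signal is a strict local minimizer, and the difference of convex algorithm started from zero returns it exactly. At separation $(1-C\log f_c/f_c)/f_c$ on fine grids, with $C$ depending on the penalty, it can fail to be stationary. The failure is typical of long sub-Rayleigh trains with independent amplitudes of full support and finite variance. The recovery result rests on a theorem on bounded nonnegative trigonometric interpolation at the critical separation.

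**Keywords** Super-Resolution · Rayleigh Length · Positive Sources · $L_{1-2}$ · Capped $L_1$ · Difference of Convex Algorithm (DCA)

## 1 Introduction

Super-resolution of point sources is the task of locating spikes on a fine grid when only their low frequencies are observed. Let $\mathcal G=\{0,1/N,\dots,1-1/N\}$ be a grid on the circle $\mathbb T=\mathbb R/\mathbb Z$. A signal $x\in\mathbb R^{\mathcal G}$ produces the data

$$b_l=\frac1{\sqrt N}\sum_{t\in\mathcal G}x_te^{-2\pi ilt},\qquad |l|\le f_c, \tag{1}$$

where $f_c\ge1$ and $N>2f_c+1$. We abbreviate (1) as $b=Ax$. The scale $\lambda_c=1/f_c$ is called the Rayleigh length.

**Definition 1** (Minimum separation) For a finite set $T\subset\mathbb T$, let $\Delta(T)$ be the least wrap-around distance between two of its points, with $\Delta(T)=\infty$ for a single point. The minimum separation factor (MSF) of a signal with support $T$ is $\Delta(T)/\lambda_c$.

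For spikes of arbitrary signs, $L_1$ minimization needs separation. It succeeds if MSF $\ge2$ and $f_c\ge128$ [3], or if MSF $\ge1.26$ and $f_c\ge1000$ [6]. Positive spikes, such as stars or fluorescent molecules, need none.

**Theorem 1** [4, 5] *If $x\ge0$ has at most $f_c$ nonzero entries, then $x$ is the only nonnegative solution of $Az=Ax$. It is also the unique minimizer of $\|z\|_1$ among all real solutions.*

The second assertion does not require positivity to be imposed, or even known. The effect of noise on positive sources is studied in [13].

Lou, Yin and Xin [10] proposed to replace $L_1$ by the difference of the $L_1$ and $L_2$ norms ($L_{1-2}$) [18] or by capped $L_1$ (C$L_1$) [20], minimized by DCA. In their experiments both penalties do better than $L_1$ near and below the Rayleigh length. When DCA starts from zero, its first iterate is the $L_1$ solution, so one may ask whether later iterates can spoil an exact one.

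The closest answer is due to Yin and Xin [19, Theorems 4.1 and 4.2]. They showed that an exact $L_1$ solution is kept if its spikes have equal heights, or if $L_1$ recovers every sign pattern on its support. Combined with [6], this covers unequal heights when MSF $\ge1.26$ and $f_c\ge1000$. For a fixed sign pattern, non-convexity need not help, as Wang, Xu and Tang [17] found for $L_p$ minimization with Gaussian matrices.

This leads to our question. *Positive sources need no separation for $L_1$. How much do they need for $L_{1-2}$ and C$L_1$?*

### 1.1 Our contributions

The answer is asymptotically one Rayleigh length, and it is the same for all penalties $R$ in Definition 2 below. Let $\mu_R(f_c)$ be the infimum of the numbers $\mu\ge0$ with the following property: on every grid, every nonzero $x\ge0$ with at most $f_c$ spikes and MSF $\ge\mu$ is a local minimizer of $R(z)$ subject to $Az=Ax$. For the $L_1$ norm this number is zero. We prove that

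$$1-C\,\frac{\log f_c}{f_c}\ \le\ \mu_R(f_c)\ \le\ 1-\frac1{f_c+1},\qquad f_c\ge2, \tag{2}$$

where $C$ depends only on $R$. For example, the limiting threshold of $\|z\|_1-\beta\|z\|_2$ is $0$ at $\beta=0$ and is $1$ for every $\beta\in(0,1]$.

The upper bound comes with exact recovery by DCA started from zero (Theorem 3). For positive sources it lowers the factor $1.26$ to the best possible constant and removes the restriction $f_c\ge1000$. Its main ingredient is Theorem 2: at nodes separated by $1/(f_c+1)$, any data in $[0,1]$ are interpolated by a trigonometric polynomial of degree at most $f_c$ with values in $[0,2)$.

For the lower bound, we construct positive signals on fine grids that have no stationary point nearby (Theorem 4). No initialization and no choice of the balancing parameter can then recover them. Long sub-Rayleigh trains with, for instance, independent half-normal amplitudes also fail to be stationary on fine grids, with probability tending to one (Theorem 5).

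These results do not conflict with the gains reported in [10], which occur on signals that $L_1$ misses. Our recovery theorem concerns local minimizers and DCA, as does [10]. We make no claim of global optimality above the threshold.

Section 2 collects classical tools, and Section 3 describes the penalties and the algorithm. Section 4 proves (2). Random amplitudes are treated in Section 5, and Section 6 concludes.

## 2 Review on positive sources and bandlimited functions

Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $f_c$. We regard $A$ as a real linear map with adjoint $A^T$. The range of $A^T$ consists of the restrictions of $\mathcal P$ to $\mathcal G$. Hence $v\in\ker A$ if and only if $\sum_t v_tp(t)=0$ for all $p\in\mathcal P$.

We write $v^+$ and $v^-$ for the positive and negative parts of $v$, and $v_T$ for its restriction to $T$.

### 2.1 Positive sources via $L_1$

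We recall the argument behind Theorem 1, because it is needed again.

**Lemma 1** *Let $T\subset\mathcal G$ with $|T|\le f_c$. If $v\in\ker A$ is nonnegative outside $T$, then $v=0$.*

*Proof* Testing $v$ against $\prod_{\tau\in T}\sin^2\pi(t-\tau)\in\mathcal P$ shows that $v$ vanishes outside $T$. Omitting the factor with index $\tau$ then shows that $v_\tau=0$. □

This gives the first assertion of Theorem 1. The second follows because every solution $z$ satisfies $\|z\|_1\ge\sum_tz_t=\|x\|_1$, with equality only if $z\ge0$.

### 2.2 Inequalities of Bernstein and Beurling

**Lemma 2** [1, 2] *Let $f$ be entire of exponential type at most $\sigma$, with $M=\sup_{\mathbb R}|f|<\infty$. Then $|f'|\le\sigma M$ on $\mathbb R$. If every real number is within distance $d$ of a set $\Lambda\subset\mathbb R$, and $\sigma d<\pi/2$, then*

$$M\le\frac{\sup_\Lambda|f|}{\cos\sigma d}.$$

Take $\sigma=2\pi f_c$ and $d=1/(2N)$, and note that $1/\cos u\le1+u^2$ for $0\le u\le\pi/4$. If $N\ge4f_c$, it follows that every $p\in\mathcal P$ with $|p|\le1$ on $\mathcal G$ satisfies

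$$\|p\|_\infty\le1+\kappa,\qquad\kappa:=(\pi f_c/N)^2<1. \tag{3}$$

## 3 Non-convex $L_1$ based penalties and DCA

We consider the constrained and unconstrained models

$$\min_z R(z)\quad\text{s.t.}\quad Az=b, \tag{4}$$

$$\min_z\ \lambda R(z)+\tfrac12\|Az-b\|_2^2, \tag{5}$$

where $\lambda>0$. As in [10], $z$ is real and no sign constraint is imposed.

**Definition 2** (Admissible penalty) A penalty $R(z)=\|z\|_1-H(z)$ is *admissible* in either of the following cases:

(a) $H(z)=\beta\|z\|_2$ with $0<\beta\le1$;

(b) $H(z)=\sum_th(|z_t|)$, where $h$ is convex and $1$-Lipschitz on $[0,\infty)$, $h(0)=h'(0+)=0$, and $h\not\equiv0$.

Case (a) with $\beta=1$ is $L_{1-2}$. Case (b) with $h(s)=\max(s-\alpha,0)$ is C$L_1$. Up to scaling, case (b) consists of all $\sum_t\phi(|z_t|)$ with $\phi$ continuous, concave, nondecreasing and nonlinear, $\phi(0)=0$ and $\phi'(0+)<\infty$. It includes SCAD, transformed $L_1$ and the smoothed logarithm, but not $L_p$ with $p<1$.

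In both cases $H$ is convex. Moreover, for $y\ne0$, every $\xi\in\partial H(y)$ satisfies

$$\xi_t=0\ \text{ if }y_t=0,\qquad 0\le\xi_t\,\mathrm{sign}(y_t)\le1\ \text{ if }y_t\neq0. \tag{6}$$

DCA [15] for (4) is the iteration

$$\xi^k\in\partial H(x^k),\qquad x^{k+1}\in\arg\min\{\|z\|_1-\langle\xi^k,z\rangle:\ Az=b\}. \tag{7}$$

For (5), one minimizes $\lambda(\|z\|_1-\langle\xi^k,z\rangle)+\frac12\|Az-b\|_2^2$ instead. *Starting from zero* means $x^0=\xi^0=0$. All later choices of subgradients and minimizers are arbitrary.

**Definition 3** (Stationary) A vector $y$ is *stationary* if there exist $\zeta\in\partial\|\cdot\|_1(y)$, $\xi\in\partial H(y)$ and $p\in\mathcal P$ such that

$$\zeta_t-\xi_t=p(t),\qquad t\in\mathcal G. \tag{8}$$

The first-order conditions of (4) and (5) both imply (8), whatever $b$ and $\lambda$ are. Thus every local minimizer of either model is stationary, and so is every limit point of DCA from any initialization [15].

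Suppose $y\ge0$ is nonzero and stationary. By (6) and (8), the polynomial $q=1-p$ satisfies

$$0\le q\le2\ \text{ on }\mathcal G,\qquad q(t)=\xi_t\ \text{ on the support of }y.$$

For $L_1$ the prescribed values are all zero, and they can be matched at any separation. For a non-convex penalty they vary with the amplitudes. We therefore have to determine when uneven data admit a nonnegative interpolant bounded by $2$.

## 4 Theoretical properties

### 4.1 Nonnegative interpolation at the critical separation

Put $m=f_c+1$ and $\gamma=1+\cos^2(\pi/m)<2$. Let $V$ be the complex span of $e^{2\pi ilt}$, $0\le l\le f_c$, with the norm

$$\|g\|^2=m\int_0^1|g(t)|^2\,dt=\sum_{l=0}^{m-1}|g(l/m)|^2 .$$

By Cauchy–Schwarz, $|g(t)|\le\|g\|$ for all $t$.

The usual bounds on the smallest singular value of a Vandermonde matrix [11] give nothing at separation $1/m$. On the line, the corresponding uniform bound is false at the critical gap [7]. Individual cardinal functions nevertheless stay bounded. The next lemma adapts to the circle an argument of Ingham [8] and Mordell [12], in which the nodes are compared with a lattice.

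**Lemma 3** *If $\Delta(T)\ge1/m$ and $\tau\in T$, there is $g_\tau\in V$ with $g_\tau(\tau)=1$, $g_\tau=0$ on $T\setminus\{\tau\}$, and $\|g_\tau\|^2\le\gamma$.*

*Proof* The norm is translation invariant, so we may take $\tau=0$ and represent $T$ in $(-1/2,1/2]$. Let $t_1,\dots,t_r$ be the points of $T$ that are not multiples of $1/m$. Round each $t_j$ toward zero to a multiple $\nu_j$ of $1/m$. By separation, the $\nu_j$ are distinct, do not belong to $T$, and satisfy

$$1/m\le|\nu_j|<|t_j|\le1/2 .$$

Set $z_j=\cot\pi t_j$ and $w_j=\cot\pi\nu_j$. Then $w_j\ne0$ and $0\le z_j/w_j<1$. The function $\cot\pi t$ is injective on $(-1/2,1/2]\setminus\{0\}$ and monotone on each side of zero. The closed interval between $\nu_i$ and $t_i$ contains no multiple of $1/m$ other than $\nu_i$. Therefore, for $j\ne i$, the point $w_j$ lies outside the closed interval between $z_i$ and $w_i$.

Define

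$$\Phi(w)=\prod_{j=1}^r\frac{w-z_j}{w-w_j},\qquad\text{and expand}\qquad\frac{\Phi(w)}w=\frac{B_0}w+\sum_{j=1}^r\frac{B_j}{w-w_j}.$$

The preceding observations give

$$B_0=\prod_j\frac{z_j}{w_j}\ge0,\qquad B_j=\Big(1-\frac{z_j}{w_j}\Big)\prod_{i\ne j}\frac{w_j-z_i}{w_j-w_i}>0 .$$

Since $\Phi(\infty)=1$, we also have $B_0+B_1+\dots+B_r=1$.

Let $D(t)=m^{-1}\sum_{l=0}^{m-1}e^{2\pi ilt}$ and $g(t)=D(t)\Phi(\cot\pi t)$. As a rational function of $u=e^{2\pi it}$, the second factor is $\Phi\big(i(u+1)/(u-1)\big)$. It equals $1$ at $u=1$ and is finite at $u=\infty$. Its only poles are simple ones at $e^{2\pi i\nu_j}$, and they are cancelled by zeros of $D$. Hence $g\in V$ and $g(0)=1$.

The function $g$ vanishes at each $t_j$, and at every multiple of $1/m$ in $\mathbb T$ other than $0,\nu_1,\dots,\nu_r$. In particular it vanishes on $T\setminus\{0\}$.

Finally, $|D'(\nu_j)|=\pi/|\sin\pi\nu_j|$, the residue of $\Phi$ at $w_j$ is $w_jB_j$, and $(\cot\pi t)'=-\pi/\sin^2\pi t$. Thus

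$$|g(\nu_j)|=\frac{\pi}{|\sin\pi\nu_j|}\,|w_j|B_j\,\frac{\sin^2\pi\nu_j}{\pi}=B_j\cos\pi\nu_j\le B_j\cos\frac\pi m .$$

It follows that $\|g\|^2\le1+\cos^2(\pi/m)\sum_{j\ge1}B_j^2\le\gamma$. □

Adding up the functions $|g_\tau|^2$ would solve the interpolation problem, but Lemma 3 gives no uniform bound on that sum. We use an orthonormal basis instead.

**Theorem 2** *Let $T\subset\mathbb T$ satisfy $\Delta(T)\ge1/(f_c+1)$. For every $u\in[0,1]^T$ there is $q\in\mathcal P$ with*

$$q(\tau)=u_\tau\quad(\tau\in T),\qquad 0\le q\le\gamma<2\quad\text{on }\mathbb T .$$

*Proof* For $S\subset T$, let $V_S$ be the subspace of functions in $V$ that vanish on $T\setminus S$. Take an orthonormal basis $(\varphi_i)$ of $V_S$ and put

$$q_S(t)=\gamma\sum_i|\varphi_i(t)|^2=\gamma\max\{|g(t)|^2:\ g\in V_S,\ \|g\|\le1\}.$$

Then $q_S\in\mathcal P$, $0\le q_S\le\gamma$, and $q_S=0$ on $T\setminus S$. For $\tau\in S$, the function $g_\tau$ of Lemma 3 belongs to $V_S$, so $q_S(\tau)\ge\gamma/\|g_\tau\|^2\ge1$.

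The set $\mathcal C=\{q|_T:\ q\in\mathcal P,\ 0\le q\le\gamma\}$ is compact and convex. Given $v\in\mathbb R^T$, choose $S=\{\tau:v_\tau>0\}$. Then

$$\sum_\tau v_\tau q_S(\tau)\ge\sum_\tau v_\tau^+\ge\langle v,u\rangle .$$

No hyperplane strictly separates $u$ from $\mathcal C$, and hence $u\in\mathcal C$. □

**Remarks:** The polynomial $q_S/\gamma$ is the noise-space function of MUSIC [16] for the nodes $T\setminus S$. Sums of squares of this kind serve as certificates for positive measures in [9]. The idea that bounds on individual $L_2$ norms should suffice came from Nikolov's theorem on vector colorings [14], although the proof above does not use it.

### 4.2 Recovery down to the Rayleigh length

**Theorem 3** *Let $R$ be admissible. Let $x\ge0$ be nonzero, with support $T$ satisfying $|T|\le f_c$ and $\Delta(T)\ge1/(f_c+1)$. Both conditions hold if MSF $\ge1$.*

(i) *For $b=Ax$, the signal $x$ is a strict local minimizer of (4).*

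(ii) *For $b=Ax$, DCA (7) started from zero gives $x^k=x$ for all $k\ge1$.*

(iii) *There are $\lambda_0,C_1>0$, depending on $x,R,f_c$ and $N$, such that the following holds. If $\|b-Ax\|_2\le\lambda\le\lambda_0$, then DCA for (5) started from zero satisfies $\|x^k-x\|_2\le C_1\lambda$ for all $k\ge1$.*

*Proof* Put $\psi(v)=\|v_{T^c}\|_1-\|v_T^-\|_1$. We first show that $\psi>0$ on $\ker A\setminus\{0\}$.

Let $v\in\ker A$ be nonzero. Apply Theorem 2 to the indicator of $\{\tau\in T:v_\tau>0\}$. The resulting polynomial gives

$$0=\sum_tv_tq(t)\ge\|v_T^+\|_1-\gamma\|v_{T^c}^-\|_1 .$$

Since also $\sum_tv_t=0$, we obtain

$$\psi(v)=2\|v_{T^c}^-\|_1-\|v_T^+\|_1\ge(2-\gamma)\|v_{T^c}^-\|_1 .$$

The right side is positive by Lemma 1.

By homogeneity and compactness, $\psi(v)\ge2c\|v\|_2$ on $\ker A$ for some $c>0$. The function $\psi$ is Lipschitz, and the distance from $v$ to $\ker A$ is at most a constant times $\|Av\|_2$. Thus there is $C$ such that $\psi(v)\ge2c\|v\|_2-C\|Av\|_2$ for all $v$.

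Let $U$ be the set of vectors supported on $T$ with entries in $[0,1]$. For $\xi\in U$,

$$\|x+v\|_1-\|x\|_1-\langle\xi,v\rangle\ge\sum_{\tau\in T}(1-\xi_\tau)v_\tau+\|v_{T^c}\|_1\ge\psi(v).$$

Consequently, whenever $\xi$ is within Euclidean distance $c$ of $U$,

$$\|x+v\|_1-\|x\|_1-\langle\xi,v\rangle\ge c\|v\|_2-C\|Av\|_2\qquad\text{for all }v. \tag{9}$$

By (6), $\partial H(x)\subset U$. The subdifferential of a finite convex function is upper semicontinuous. Hence there is $r_0>0$ such that (9) holds for all $\xi\in\partial H(y)$ with $\|y-x\|_2\le r_0$. It also holds for $\xi=0$.

For (i), let $v\in\ker A$ with $\|v\|_2\le r_0$, and take $\xi\in\partial H(x+v)$. Then $H(x+v)-H(x)\le\langle\xi,v\rangle$, so (9) gives $R(x+v)-R(x)\ge c\|v\|_2$.

For (ii), inequality (9) shows that $x$ is the unique minimizer in (7) when $\xi^k=0$ or $\xi^k\in\partial H(x)$. Induction finishes the argument.

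For (iii), put $e=b-Ax$ and suppose that (9) holds for $\xi^k$. The subproblem is then coercive. Write its minimizer as $x^{k+1}=x+v$. Comparing it with $x$ yields

$$\tfrac12\|Av-e\|_2^2+\lambda\big(c\|v\|_2-C\|Av\|_2\big)\le\tfrac12\|e\|_2^2 .$$

Since $\|e\|_2\le\lambda$, this implies

$$\lambda c\|v\|_2\le\lambda(C+1)\|Av\|_2-\tfrac12\|Av\|_2^2\le\tfrac12\lambda^2(C+1)^2 .$$

Take $C_1=(C+1)^2/(2c)$ and $\lambda_0=r_0/C_1$. Then $\|v\|_2\le C_1\lambda\le r_0$, so (9) holds for $\xi^{k+1}$, and induction applies. □

### 4.3 Failure below the Rayleigh length

**Definition 4** (Train) Let $0<\delta\le1-\eta<1$. A *$(\delta,\eta)$-train* is a sequence of grid points $t_1<\dots<t_K$ with $K\le f_c$ and

$$\delta\lambda_c\le t_{i+1}-t_i\le(1-\eta)\lambda_c\qquad(1\le i<K).$$

The wrap-around gap of a train exceeds $\lambda_c$, so its MSF is at least $\delta$. By Theorem 1, $L_1$ minimization recovers every positive signal on a train.

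The next lemma says that a bounded nonnegative polynomial cannot be large at one interior point of a long train and small at all the others. For an integer $r\ge2$ and $s\neq0$, put

$$\omega_r(s)=\min\Big\{1,\Big(\frac r{\eta|s|}\Big)^{2r-2}\Big\}.$$

**Lemma 4** *Let $t_1<\dots<t_K$ be a $(\delta,\eta)$-train, and let $0<L\le f_c\min(t_j-t_1,\,t_K-t_j)$. Every nonnegative $q\in\mathcal P$ satisfies*

$$q(t_j)\le\frac{36r^2}{\eta^4}\max\Big\{\max_{i\ne j}q(t_i)\,\omega_r\big(f_c(t_i-t_j)\big),\ \|q\|_\infty\,\omega_r(L)\Big\}.$$

*Proof* By the Fejér–Riesz theorem, $q=|g_0|^2$ with $g_0\in V$. The function $g(s)=e^{-i\pi s}g_0(t_j+s/f_c)$ has exponential type at most $\pi$. Put $\varepsilon=\pi\eta/2$ and

$$f(s)=s\,g(s)\Big(\frac{\sin(\varepsilon s/r)}{\varepsilon s/r}\Big)^r .$$

This function has type at most $\sigma=\pi(1+\eta/2)$, with $f(0)=0$ and $f'(0)=g(0)$. For real $s\neq0$,

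$$|f(s)|\le\frac r\varepsilon\min\Big\{1,\Big(\frac r{\varepsilon|s|}\Big)^{r-1}\Big\}|g(s)|\le\frac{2r}{\pi\eta}\,\omega_r(s)^{1/2}|g(s)| .$$

Let $\Lambda=\{f_c(t_i-t_j):1\le i\le K\}\cup\{s:|s|\ge L\}$. Every real number is within $d=(1-\eta)/2$ of $\Lambda$. Since $\sigma d\le\frac\pi2(1-\eta/2)$, we have $\cos\sigma d\ge\sin(\pi\eta/4)\ge\eta/2$. Lemma 2 now gives

$$|g(0)|\le\frac{3\pi}\eta\sup_\Lambda|f|\le\frac{6r}{\eta^2}\sup_{s\in\Lambda\setminus\{0\}}\omega_r(s)^{1/2}|g(s)| .$$

Squaring proves the lemma. □

We apply this to stationary points. Let $N\ge4f_c$, and let $y$ be stationary and positive on the train. Its other entries are arbitrary. Take $\xi$ and $p$ from (8).

By (6), $|p|\le1$ on $\mathcal G$. By (3), the polynomial $q=1+\kappa-p$ satisfies $0\le q\le4$ on $\mathbb T$. Also $q(t_i)=\xi_{t_i}+\kappa$. Lemma 4 therefore gives

$$\xi_{t_j}\le\frac{36r^2}{\eta^4}\max\Big\{\max_{i\ne j}(\xi_{t_i}+\kappa)\,\omega_r\big(f_c(t_i-t_j)\big),\ 4\,\omega_r(L)\Big\}. \tag{10}$$

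**Theorem 4** *Let $R$ be admissible and $0<\delta\le1-\eta<1$. There exist an integer*

$$K\le\frac{C_R}{\delta\eta}\log\frac2\eta,$$

*positive amplitudes $a_1,\dots,a_K$, and constants $c,\rho>0$, all depending only on $R,\delta,\eta$, with the following property. Let $f_c\ge K$ and $N\ge\rho f_c$. Let $x$ have these amplitudes on any $(\delta,\eta)$-train of $K$ points, and vanish elsewhere. Then $L_1$ minimization recovers $x$, but every stationary point $y$ satisfies*

$$\|y-x\|_2\ge c\|x\|_2 .$$

*The constant $C_R$ depends only on $R$.*

*Proof* In case (a) of Definition 2, put $\theta=\beta/2$ and $a_*=1$. In case (b), choose $a_*,\theta>0$ such that all subgradients of $h$ on $[a_*,\infty)$ are at least $\theta$. This is possible because $h$ is convex, nonnegative and not identically zero, with $h(0)=0$.

Let $r\ge2$ be the least integer with

$$144\,r^2\eta^{-4}\,4^{1-r}<\theta. \tag{11}$$

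Then $r\le C\log(2/\eta)$, with $C$ depending only on $\theta$. Put

$$L=2r/\eta,\qquad J=\lceil L/\delta\rceil,\qquad K=2J+1,\qquad\varepsilon_0=\frac{\theta\eta^4}{108\,r^2}.$$

This $K$ obeys the stated bound. Choose $\rho\ge4$ with $(\pi/\rho)^2\le\varepsilon_0$, so that $\kappa\le\varepsilon_0$.

We claim that no stationary point that is positive on the train can satisfy (8) with

$$\xi_{t_{J+1}}\ge\theta,\qquad\xi_{t_i}\le\varepsilon_0\quad(i\ne J+1). \tag{12}$$

Indeed, apply (10) with $j=J+1$. The first term in the maximum contributes at most $72r^2\eta^{-4}\varepsilon_0=2\theta/3$. Since $\omega_r(L)=4^{1-r}$, the second contributes less than $\theta$ by (11). This contradicts (12).

Now take $a_{J+1}=2a_*$ and $a_i=\varepsilon$ for $i\ne J+1$, where $0<\varepsilon\le a_*$ is to be chosen. If $\|y-x\|_2<\varepsilon$, then

$$y_{t_{J+1}}>a_*,\qquad0<y_{t_i}<2\varepsilon\quad(i\ne J+1). \tag{13}$$

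In case (b), $h'(0+)=0$ allows us to choose $\varepsilon$ so that all subgradients of $h$ on $(0,2\varepsilon)$ are at most $\varepsilon_0$. Then (13) implies (12) for every $\xi\in\partial H(y)$.

In case (a), $\xi=\beta y/\|y\|_2$. Hence

$$\xi_{t_i}\le\frac{2\varepsilon}{a_*}\quad(i\ne J+1),\qquad\xi_{t_{J+1}}\ge\frac{\beta(2a_*-\varepsilon)}{2a_*+(\sqrt K+1)\varepsilon},$$

and (12) again holds for small $\varepsilon$.

In both cases $y$ is not stationary. We may therefore take $c=\varepsilon/(\sum_ia_i^2)^{1/2}$. □

**Corollary 1** *The bounds (2) hold for every admissible $R$.*

*Proof* The upper bound is Theorem 3(i). For the lower bound, put $C'=\max(2C_R,3)$, $C=4C'$ and $\eta=C'\log f_c/f_c$. If $\eta>1/4$, the claimed bound is negative and there is nothing to prove.

Otherwise take $\delta=1-2\eta\ge1/2$. Since $2/\eta\le f_c$, the integer in Theorem 4 satisfies

$$K\le2C_R\,\eta^{-1}\log f_c\le f_c .$$

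For large $N$, some multiple of $1/N$ lies in $[\delta\lambda_c,(1-\eta)\lambda_c]$, so a $(\delta,\eta)$-train of $K$ points exists. Theorem 4 gives a positive signal with MSF $\ge1-2\eta$ that is not stationary. Thus $\mu_R(f_c)\ge1-2\eta$. □

**Remarks:** The same proof gives (2) if "local minimizer" in the definition of $\mu_R$ is replaced by "stationary point" or by "limit of DCA started from zero". The lower bound also applies to global minimizers.

For the signal of Theorem 4, the first iterate of (7) started from zero is exactly $x$. Since $x$ is not stationary, the next step strictly decreases $R$, and the iteration never returns to $x$. By Theorem 1, every later iterate contains a spurious negative spike.

## 5 Random amplitudes

Theorem 4 places a bright source among faint ones. Some unevenness is necessary, because equal heights are never lost [19]. We now show that independent amplitudes are uneven enough.

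Fix a probability law on $(0,\infty)$ that has finite second moment and gives positive mass to every open subinterval. The half-normal and exponential laws are examples.

**Theorem 5** *Let $R$ be admissible and $0<\delta\le1-\eta<1$. There are $c,\rho>0$ and a sequence $P_K\to1$, depending only on $R,\delta,\eta$ and the law, with the following property. Let $x$ be supported on a fixed $(\delta,\eta)$-train of $K$ points, with independent amplitudes drawn from the law. Then $L_1$ minimization recovers $x$, while with probability at least $P_K$:*

(a) *if $R$ is as in Definition 2(a) and $N\ge\rho K^{1/4}f_c$, then $x$ is not stationary;*

(b) *if $R$ is as in Definition 2(b) and $N\ge\rho f_c$, then every stationary $y$ satisfies $\|y-x\|_2\ge c\|x\|_2$.*

*Proof* Write $a_i=x_{t_i}$ and $M_2=\mathbb Ea_1^2$. By the law of large numbers, $\|x\|_2^2\le2M_2K$ with probability tending to one. We work on this event.

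(a) Suppose $x$ is stationary, so that $\xi=\beta x/\|x\|_2$. Take $\rho\ge4$, and consider an index $j$ with $\min(j-1,K-j)\ge K/3$. Apply (10) with $r=2$ and $L=\delta K/3$, using $\omega_2(s)\le4/(\eta s)^2$. With $C_0=576/(\eta^6\delta^2)$, we obtain

$$a_j\le C_0\max_{i\ne j}\frac{a_i}{(i-j)^2}+\frac{C_0}\beta\Big(\kappa+\frac{36}{K^2}\Big)\|x\|_2 . \tag{14}$$

Here $\kappa\le\pi^2\rho^{-2}K^{-1/2}$. For a sufficiently large fixed $\rho$ and all large $K$, the last term of (14) is less than $1/2$.

Extend $(a_i)$ to an independent, identically distributed sequence indexed by $\mathbb Z$, and consider the events

$$E_j=\Big\{a_j>1,\ \ a_i\le\frac{(i-j)^2}{2C_0}\ \text{ for all }i\ne j\Big\}.$$

Each of the independent conditions in $E_0$ has positive probability. Moreover $\sum_{i\ne0}\mathbb P\big(a_i>i^2/(2C_0)\big)<\infty$ by Markov's inequality. Hence $\mathbb P(E_0)>0$.

By the ergodic theorem, with probability tending to one, some $E_j$ occurs in the above range of indices. For that $j$, the left side of (14) exceeds $1$ and the right side is less than $1$. This is a contradiction.

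(b) Take $J,\rho,a_*,\varepsilon$ from the proof of Theorem 4. In case (b), that proof shows that no stationary point satisfies (13) on a train of $2J+1$ points, whatever its other entries are.

Cut the present train into $\lfloor K/(2J+1)\rfloor$ disjoint blocks of $2J+1$ consecutive points. Call a block *bad* if its central amplitude exceeds $2a_*$ and its other amplitudes lie in $(\varepsilon/2,\varepsilon)$. On each bad block, a stationary $y$ must differ from $x$ by at least $\varepsilon/2$ in some entry, since otherwise (13) would hold there.

The blocks are bad independently, with a fixed positive probability. Hence, for some $c'>0$, at least $c'K$ blocks are bad with probability tending to one. Every stationary $y$ then satisfies

$$\|y-x\|_2^2\ge\frac{c'\varepsilon^2K}4\ge\frac{c'\varepsilon^2}{8M_2}\|x\|_2^2 .$$

All events used in this proof depend only on the amplitudes. The convergence of the probabilities is therefore uniform in the train, $f_c$ and $N$. □

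## 6 Conclusions

We determined, up to a relative error $O(\log f_c/f_c)$, the separation at which up to $f_c$ positive sources are always local minimizers of $L_{1-2}$, C$L_1$ and the other admissible penalties. It is the Rayleigh length, whereas $L_1$ needs no separation. At or above this length, DCA started from zero keeps the exact $L_1$ solution. At any fixed fraction of it, on fine grids, DCA discards that solution for suitable long trains, and with high probability for the random trains of Section 5.

We have not determined whether the logarithm in (2) is necessary. The threshold for global minimizers and the sharp constant in two dimensions also remain open here.
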